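# How Many Samples Does Perfect Learning Need? An Exact Answer for Bandlimited Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of learning a bandlimited function from exact labels at independent random inputs, in every fixed dimension $K$ and for non-uniform input densities. Let the band $B$ and the sample size $N$ grow with $N/B^K\to\alpha$. We prove that the exponential rate of the optimal error, as a function of the test point, solves an obstacle problem for the complex Monge–Ampère operator. The solution gives: i) the limiting Bayes learning curve; ii) a sharp threshold $\alpha_c$, below which no learner succeeds and above which every bounded bandlimited model that fits the data succeeds; iii) the exact exponent of the minimax risk for inputs on a convex body. The threshold is not a local Nyquist condition, because surplus samples in one region make other regions learnable. We also give closed forms in one dimension and find the label precision needed to reach the noiseless rates.

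## 1 Introduction

Classical learning theory bounds the risk of a model through the capacity of its class. Jiang (2019) proposed that the band limit should play this role when labels are exact. He argued that each task has a sample threshold, set by its band and its input distribution, beyond which any bandlimited model that fits the data generalizes. His error bounds are Taylor remainder estimates, which presume that the samples reveal the Taylor coefficients, and they come without matching lower bounds. The main questions were thus left open. Where is the threshold? How does it depend on the input density? What is the error on either side of it?

Sampling theory answers parts of these questions. Landau (1967) found the density necessary for stable sampling. Bass and Gröchenig (2013) proved sampling inequalities for uniform random points, with logarithmic oversampling, for functions concentrated on the sampled cube. Fill-distance estimates give exponential error bounds for smooth kernels, with unspecified exponents (Wendland, 2005). Exact exponents are known for equally spaced samples on the line (Landau, 1986; Huang and Zhang, 2026). In one variable, problems of this type can be treated by logarithmic potential theory (Rakhmanov, 1996), since each sample contributes a linear factor. There is no such factorization in several variables. To our knowledge, neither the exponent nor the threshold for non-uniform inputs has been identified there.

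In this paper we answer the three questions with a single function, which we call the learning potential. A link between independent points and Monge–Ampère equations was conjectured for compact manifolds by Berman (2017, Conjecture 6.1); we do not use that conjecture. We do use the local Bergman kernel estimates found in Berman (2009), and the device of differentiating a Gram determinant with respect to a weight (Berman and Boucksom, 2010). Our main step is a leave-one-out argument. It attaches to most samples a function that vanishes at all the other samples and is nearly as large as possible at its own. These functions replace the linear factors.

## 2 Problem Formulation

### 2.1 Learning from Exact Labels

Fix a convex body $S=-S\subset\mathbb R^K$, such as a ball or a box, and put $\rho=|S|/(2\pi)^K$. The Nyquist density of the band $BS$ is $\rho B^K$. Let $\mathcal F_B$ be the class of continuous functions $f:\mathbb R^K\to[-1,1]$ whose Fourier transform is supported in $BS$. Some amplitude bound is necessary, since a nonzero bandlimited function can vanish on any finite set.

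The inputs $X=(\mathbf x_1,\dots,\mathbf x_N)$ are i.i.d. with a density $p$ satisfying
$$p(x)\le C_p\prod_{k=1}^K(1+x_k^2)^{-1}.\tag{1}$$
This covers finite Gaussian mixtures and all bounded densities with bounded support. Unless stated otherwise, limits are taken as
$$B\to\infty,\qquad N/B^K\to\alpha\in(0,\infty).$$

A learner sees $X$ and the labels $f(\mathbf x_j)$, and returns a model $\hat f$ with risk $R(\hat f)=\int|\hat f-f|^2p\,dx$. We compare the best learner, which may know $p$, with the worst bandlimited model of zero empirical risk:
$$\mathcal R_N^*=\inf_{\text{learners}}\ \sup_{f\in\mathcal F_B}\mathbf E\,R(\hat f),\qquad
\mathcal W_N=\sup\{R(\hat f):f,\hat f\in\mathcal F_B,\ \hat f=f\text{ on }X\}.$$
Clearly $\mathcal R_N^*\le\mathbf E\,\mathcal W_N$.

Let $V_B$ be the space of complex $L^2(\mathbb R^K)$ functions with spectrum in $BS$, with norm $\|\cdot\|$. Its members are entire. Let $V_X$ be the subspace vanishing on $X$, and for $z=x+iy\in\mathbb C^K$ put
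$$k_X(z)=\frac{\sup\{|f(z)|^2:f\in V_X,\ \|f\|\le1\}}{\rho B^K},\qquad u_X=\frac1{2B}\log k_X.\tag{2}$$
At a real point, $k_X(x)$ is the posterior variance of the unit-variance stationary Gaussian process with flat spectrum on $BS$ (see Kanagawa et al., 2018). Hence $\int k_Xp$ is the Bayes risk for that prior.

### 2.2 The Learning Potential

For a smooth plurisubharmonic (psh) function $v$ on $\mathbb C^K$, let
$$\mathrm{MA}(v)=(2/\pi)^K\det\big(\partial^2v/\partial z_j\partial\bar z_k\big)\,d\lambda,$$
where $\lambda$ is Lebesgue measure on $\mathbb C^K$. Bedford and Taylor (1982) extended this measure to locally bounded psh functions. Informally, entire functions of size $e^{Bv}$ have $B^K\mathrm{MA}(v)(E)$ degrees of freedom in a region $E$.

Bandlimited functions have size at most $e^{Bh}$, where $h(z)=\max_{\omega\in S}\omega\cdot y$. The measure $\mathrm{MA}(h)$ is $\rho\,dx$ on $\mathbb R^K$, which recovers the Nyquist density.

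**Definition.** Let $\mu=\alpha p\,dx$, viewed as a measure on $\mathbb C^K$. An *$\alpha$-subsolution* is a locally bounded psh function $v$ with
$$v\le h,\qquad \mathrm{MA}(v)\ge\mu .$$
The *learning potential* $u_\alpha$ is the greatest $\alpha$-subsolution.

Its existence is part of Theorem 1. By definition, $u_\alpha\le0$ on $\mathbb R^K$, and $u_\alpha$ decreases as $\alpha$ grows.

## 3 Perfect Learning

### 3.1 The Error at Each Point

**Theorem 1 (error profile).** *The learning potential exists, and*
$$\frac1{2B}\log k_X\longrightarrow u_\alpha$$
*in probability, in $L^1_{\rm loc}(\mathbb R^K)$ and in $L^1_{\rm loc}(\mathbb C^K)$.*

**Proof sketch:** Let $u$ be a limit of $u_X$. The leave-one-out functions supply one degree of freedom of size $e^{Bu}$ per sample, which forces $\mathrm{MA}(u)\ge\mu$. If a subsolution exceeded $u$ somewhere, we could count dimensions there and use the same functions to cancel the remaining samples. This would produce a member of $V_X$ larger than (2) permits. Appendix B gives the full proof. ∎

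We call $\{x\in\mathbb R^K:u_\alpha(x)<0\}$ the *learned region*. The next theorem gives the error outside it.

### 3.2 The Learning Curve

**Theorem 2 (learning curve).** *There is a function $k_\alpha:\mathbb R^K\to[0,1]$, vanishing on the learned region, such that*
$$\mathrm{MA}(u_\alpha)=(\alpha p+\rho k_\alpha)\,dx.\tag{3}$$
*For every $\chi\in L^1(\mathbb R^K)$, $\int\chi k_X\to\int\chi k_\alpha$ in probability. In particular, the Bayes risk converges to $\int k_\alpha p$.*

**Proof sketch:** Both dimension counts for Theorem 1 can include the functions left undetermined by the data. See Appendix B. ∎

If $\alpha p\le\rho$ everywhere, then $u_\alpha=h$ and $k_\alpha=1-\alpha p/\rho$. Each sample then removes one degree of freedom at its own location. Once $\alpha p$ exceeds $\rho$ on a set of positive measure, this local rule no longer applies, and (3) replaces it.

### 3.3 Closed Forms in One Dimension

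**Corollary 1.** *Let $K=1$ and $S=[-1,1]$, and let $p$ be even and non-increasing on $(0,\infty)$. Put*
$$b(r)=\alpha\int_{-r}^r\frac{p(x)\,dx}{\sqrt{r^2-x^2}},\qquad a=\inf\{r>0:b(r)\le1\}.$$
*The learned region is $(-a,a)$, and*
$$u_\alpha(x)=-\int_{|x|}^a\sqrt{r^2-x^2}\,|b'(r)|\,dr\quad(|x|<a),\qquad
k_\alpha(x)=\int_a^{|x|}\frac{|x|\,|b'(r)|}{\sqrt{x^2-r^2}}\,dr\quad(\text{a.e. }|x|>a).$$

The proof is in Appendix C. For Gaussian inputs of variance $\sigma^2$, it gives $a\sim\alpha$ as $\alpha\to\infty$. The region sampled above the Nyquist density is far smaller, with radius about $\sigma\sqrt{2\log\alpha}$.

For uniform inputs on $[-U,U]$ and $\alpha>2U/\pi$, it gives
$$a=\frac U{\sin(U/\alpha)},\qquad u_\alpha(\pm U)=\alpha\log\sin\frac U\alpha,\qquad u_\alpha(0)=\alpha\log\tan\frac U{2\alpha}.\tag{4}$$
These agree with the extrapolation range of Landau (1986) and with both exponents of Huang and Zhang (2026) for equally spaced samples.

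## 4 Conditions of Perfect Learning

Define the difficulty of a task by
$$\alpha_c=\inf\{\alpha:u_\alpha<0\ \ p\text{-almost everywhere}\},\qquad \inf\emptyset=\infty.$$

**Theorem 3 (sharp threshold).**

*(a) If $\alpha>\alpha_c$, then $\mathbf E\,\mathcal W_N\to0$.*

*(b) If $\alpha<\alpha_c$, then $\liminf\mathcal R_N^*>0$.*

*(c) We have $\rho\,|\{p>0\}|\le\alpha_c\le\rho/\operatorname{ess\,inf}_{\{p>0\}}p$. Moreover, $u_\alpha\to-\infty$ locally uniformly as $\alpha\to\infty$, so $\alpha_c<\infty$ whenever $p$ has bounded support.*

**Proof sketch:** The difference of two models that fit the data is controlled by $k_X$, which gives (a). Below the threshold, a positive fraction of the degrees of freedom is undetermined. This remains true when the Gaussian prior is conditioned to be bounded, which gives (b). See Appendix D. ∎

For uniform inputs, $\alpha_c$ is the Nyquist count. In Corollary 1, if $p$ has support $[-U,U]$, then
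$$\alpha_c=\Big(\int_{-U}^U\frac{p(x)\,dx}{\sqrt{U^2-x^2}}\Big)^{-1}.$$
This equals $2U/\pi$ for the uniform density, $\pi U/4$ for the semicircle and $U/(\pi-2)$ for the triangle. The last two are finite, although these densities fall below the Nyquist density near $\pm U$ for every $\alpha$.

## 5 Equivalence of Perfect Learners

We next show that all bounded bandlimited models of zero empirical risk attain the best possible worst-case exponent.

**Theorem 4 (equivalence).** *Let $\Omega$ be a finite union of convex bodies. Suppose $p>0$ a.e. on $\Omega$ and $p=0$ elsewhere. Put $m=\max_\Omega u_\alpha$ and let $\delta>0$.*

*(a) For some $c>0$ and all large $B$, $\ \mathbf P(\mathcal W_N>e^{2B(m+\delta)})\le e^{-cB^K}$.*

*(b) For every learner there are targets in $\mathcal F_B$, not depending on $X$, for which $\mathbf P(R(\hat f)\ge e^{2B(m-\delta)})\to1$.*

*(c) If $K\ge2$, then*
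$$\lim\frac1{2B}\log\mathcal R_N^*=\lim\frac1{2B}\log\mathbf E\,\mathcal W_N=m.$$

*(d) If $p$ is bounded away from zero on $\Omega$, then $m<0$ for every $\alpha>\alpha_c$.*

**Proof sketch:** Theorem 1 gives the typical error. A log-determinant with bounded increments then shows that atypical training sets are too rare to affect the mean when $K\ge2$. See Appendix E. ∎

Under (d), the risk passes at $\alpha_c$ from constant order to exponentially small. For uniform inputs on $[-U,U]$ above the threshold, (4) gives $\mathcal W_N=[\sin(BU/N)]^{2N}e^{o(N)}$ in probability.

## 6 Noisy Labels

Suppose the labels carry independent Gaussian noise of standard deviation $e^{-sB}$, with $s>0$. Let $k_{X,s}$ be the resulting posterior variance, and put $s_*=-\inf_{\mathbb R^K}u_\alpha$.

**Theorem 5 (label precision).** *There is a greatest locally bounded psh function $u_{\alpha,s}\le h$ satisfying $\mathrm{MA}(u_{\alpha,s})\ge\mu$ on $\{u_{\alpha,s}>-s\}$. As in Theorem 1, $\frac1{2B}\log k_{X,s}\to u_{\alpha,s}$. The number $s_*$ is finite. We have $u_{\alpha,s}=u_\alpha$ if $s>s_*$, and $u_{\alpha,s}\ne u_\alpha$ if $s<s_*$.*

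**Proof sketch:** The leave-one-out functions are now small at the other samples instead of zero, and diagonal dominance replaces exact vanishing. See Appendix F. ∎

Thus $O(N^{1/K})$ accurate digits per label suffice to reach the noiseless exponents.

## 7 Final Remarks

The sample threshold proposed by Jiang (2019) exists and equals $\alpha_cB^K$ to leading order. It depends on the band and on the whole input density through one obstacle problem, which also determines the error on both sides of the threshold. Our results are asymptotic, keep $K$ fixed and assume a convex band. Rates of convergence, non-convex bands and explicit solutions with $K\ge2$ and a nonempty learned region are not treated here.

# Appendix

## A Preliminaries

Let $\mathbb B_L$ be the open ball of radius $L$ in $\mathbb C^K$. We write $A\lesssim A'$ if $A\le B^CA'$ for all large $B$. Let $v^\varepsilon$ be the convolution of $v$ with a product of smooth radial probability kernels of radius $\varepsilon$, one for each complex variable. If $v$ is psh, then $v^\varepsilon$ is smooth and psh, and $v^\varepsilon\downarrow v$ as $\varepsilon\downarrow0$.

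We use four standard facts. For the first three, see Guedj and Zeriahi (2017, Chapters 1 and 3).

**(P1)** A sequence of psh functions $v_n$ that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function $v$. Along that subsequence, $\limsup\max_E(v_n-\psi)\le\max_E(v-\psi)$ for compact $E$ and continuous $\psi$.

**(P2)** For locally bounded psh functions, $v_n\downarrow v$ and $w_n\downarrow w$ imply $w_n\mathrm{MA}(v_n)\to w\,\mathrm{MA}(v)$ weakly. By smoothing, $\mathrm{MA}$ is superadditive and homogeneous of degree $K$, and $\mathrm{MA}(\sum_kv_k(z_k))=\bigotimes_k\Delta v_k/2\pi$.

**(P3)** For locally bounded psh functions, $\mathrm{MA}(\max(v,w))\ge1_{\{v\ge w\}}\mathrm{MA}(v)$, with equality on $\{v>w\}$.

**(P4)** If $\varphi$ is psh on $\mathbb C^K$ and $\beta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\varphi}d\lambda<\infty$, then $\bar\partial\xi=\beta$ has a solution with $\int|\xi|^2e^{-\varphi}(1+|z|^2)^{-2}d\lambda\le\int|\beta|^2e^{-\varphi}d\lambda$ (Hörmander, 1990, Theorem 4.4.2).

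We also use the Schwarz lemma. Vanishing to order $n$ at the origin imposes at most $n^K$ linear conditions on an entire function, and implies
$$\sup_{\mathbb B_L}|f|\le2^{-n}\sup_{\mathbb B_{2L}}|f|.\tag{5}$$

Fix $\theta\in(0,1]$ with $[-4\theta,4\theta]^K\subset S$, so that $h\ge4\theta\sum_k|y_k|$.

**Lemma 1.** *For each $L$ there are $C,L'$ such that, for psh $v$ and $\varepsilon\le1$,*
$$\int_{|x|<L}(v^\varepsilon-v)\,dx\le C\varepsilon\|v\|_{L^1(\mathbb B_{L'})}.$$
*Hence psh functions are locally integrable on $\mathbb R^K$, and their convergence in $L^1_{\rm loc}(\mathbb C^K)$ implies convergence in $L^1_{\rm loc}(\mathbb R^K)$.*

*Proof.* For $K=1$, the difference $v^\varepsilon-v$ is the convolution of $\Delta v/2\pi$ with a kernel between $0$ and $\log^+(\varepsilon/|z|)$. This kernel has integral at most $2\varepsilon$ on every horizontal line. The mass of $\Delta v$ on a disc is bounded by a constant times the $L^1$ norm of $v$ on a larger disc. This proves the estimate.

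Taking $\varepsilon=1$ also bounds the $L^1$ norm of $v$ on an interval by its norm on a disc. For general $K$, smooth one variable at a time. Apply the first estimate in that variable and the second in each of the others. ∎

**Lemma 2.** *There is $C_0$ such that, for $B\ge1$ and $|X|\le2\alpha B^K$, the function $u_X$ belongs to*
$$\mathcal P=\{v\text{ psh}:v\le h,\ \max_{|z_1|=\dots=|z_K|=1}v\ge-C_0\}.$$
*This set is compact in $L^1_{\rm loc}(\mathbb C^K)$.*

*Proof.* Compactness follows from (P1). We have $\rho B^Kk_X=\sum_i|e_i|^2$ for any orthonormal basis of $V_X$, so $u_X$ is psh. Cauchy–Schwarz in the Fourier integral gives $u_X\le h$.

Let $n=\lceil(2\alpha)^{1/K}B\rceil$. Some nonzero polynomial $P$ of degree at most $n$ in each variable vanishes on $X$. Normalize its coefficients to have absolute sum $1$. For a small fixed $c>0$, the function $P(z)\prod_k(\sin(cz_k)/z_k)^{n+1}$ lies in $V_X$ and has norm at most $2^K$. Its maximum modulus on the torus is at least $(n+1)^{-K}(c/2)^{K(n+1)}$. ∎

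**Lemma 3.** *There are continuous psh functions $g$ and $w_\tau$, $0<\tau\le1$, and numbers $\gamma(\tau)$ tending to $0$ with $\tau$, such that*
$$g\le\tfrac12h-\tfrac12\log(1+|z|^2),\qquad-\gamma(\tau)\le\tau w_\tau\le\tfrac\tau2h,\qquad\mathrm{MA}(\tau w_\tau)\ge(K+1)\tau\mu,$$
*and $\mathrm{MA}(g)$ dominates a positive continuous density on $\mathbb C^K$.*

*Proof.* In one variable, put $\ell_r=\log|x+i(|y|+r)|$. Then
$$\mathrm{MA}(\ell_r)=\frac{r\,dx}{\pi(r^2+x^2)},\qquad \mathrm{MA}(|y|)=\frac{dx}\pi.$$
So $\theta|y|-A\ell_{A/\theta}$ is subharmonic for $A\ge1$. Define
$$g=\sum_k\Big[\theta|y_k|-\ell_{1/\theta}(z_k)+\theta\big(\sqrt{1+y_k^2}-1\big)\Big],\qquad
w_\tau=\sum_k\big[\theta|y_k|-A\ell_{A/\theta}(z_k)+A\ell_1(z_k)\big].$$
Here $A=A_0\tau^{1/K-1}$, where $A_0\ge1$ and $(A_0/\pi)^K\ge(K+1)\alpha C_p$. Since $0\le\ell_r-\ell_1\le\log r$ for $r\ge1$, we may take $\gamma(\tau)=K\tau A\log(A/\theta)$. The bounds on the measures follow from (P2) and (1). ∎

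**Lemma 4.** *Let $\varphi$ be smooth and real on a neighbourhood $O$ of a compact set $E$. Let $\varphi_1$ be smooth and strictly psh, with $\varphi_1-\varphi$ psh. For $f$ holomorphic on $O$ and $z\in E$,*
$$|f(z)|^2e^{-2B\varphi(z)}\le(1+o(1))\,B^K\,\frac{d\,\mathrm{MA}(\varphi_1)}{d\lambda}(z)\int_O|f|^2e^{-2B\varphi}d\lambda.$$
*The error term is uniform in $f$, in $z$, and over $C^3$-bounded families of $\varphi$.*

*Proof.* Let $\Lambda$ be the complex Hessian form of $\varphi_1$ at $z$. Taylor expansion gives $\varphi(z+\zeta)\le\operatorname{Re}Q(\zeta)+\Lambda(\zeta)+O(|\zeta|^3)$, where $Q$ is a holomorphic polynomial with $Q(0)=\varphi(z)$. Apply the submean inequality to $|f(z+\zeta)e^{-BQ(\zeta)}|^2$, using the circle-invariant measure $e^{-2B\Lambda}d\lambda$ on $|\zeta|<B^{-2/5}$. This measure has mass $(1+o(1))(\pi/2B)^K/\det\Lambda$. ∎

**Lemma 5.** *Let $\varphi$ be smooth and psh on $\mathbb C^K$, and let $O$ be bounded and open. Let $\mathcal H$ be the Hilbert space of entire functions in $L^2(\lambda')$, where $d\lambda'=e^{-2B\varphi}(1+|z|^2)^{-2}d\lambda$. Then $\mathcal H$ has a finite-dimensional subspace $W$ with*
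$$\dim W\ge B^K\big(\mathrm{MA}(\varphi)(O)-o(1)\big),$$
*such that every unit vector $f\in W$ satisfies $|f(z)|\gtrsim e^{B\varphi(z)}$ at some $z\in O$.*

*Proof.* Define $T$ on $\mathcal H$ by $\langle Tf,f\rangle=\int_O|f|^2d\lambda'$. Its trace is $\int_O\sup_{\|f\|_{\mathcal H}=1}|f(z)|^2d\lambda'$.

Take $z$ where the complex Hessian form $\Lambda$ of $\varphi$ is positive definite, and take $Q$ as above. Multiply $e^{BQ}$ by a cutoff that equals $1$ near $z$ and is supported where $\varphi-\operatorname{Re}Q\ge\Lambda/2$. The $\bar\partial$ of this product has exponentially small weighted norm. By (P4), a correction of exponentially small norm makes the product entire. The correction is holomorphic near $z$, so by Lemma 4 it is negligible at $z$ too. Laplace's method now shows that the trace density at $z$ is at least $(1-o(1))(2B/\pi)^K\det\Lambda$. By Fatou's lemma,
$$\operatorname{tr}T\ge B^K\big(\mathrm{MA}(\varphi)(O)-o(1)\big).$$

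The eigenvalues $t_1\ge t_2\ge\cdots$ of $T$ lie in $[0,1]$, and (5) gives $t_{n^K+1}\le e^{CB}4^{-n}$. Thus $\sum_i\sqrt{t_i}=O(B^K)$, so the eigenvalues below $1/B$ contribute $o(B^K)$ to the trace. Let $W$ be spanned by the remaining eigenvectors. ∎

## B Proof of Theorems 1 and 2

### B.1 Typical Configurations

Write $X\setminus j$ for $X$ without $\mathbf x_j$. Call a deterministic sequence of configurations, with $B\to\infty$, *typical* if it has the following three properties.

**(T1)** $|X|/B^K\to\alpha$, and $B^{-K}\sum_j\delta_{\mathbf x_j}\to\mu$ weakly.

**(T2)** $u_X\to u$ in $\mathcal P$, and $k_X\to k$ weak-$*$ in $L^\infty(\mathbb R^K)$. We put $\nu=\rho k\,dx$.

**(T3)** Given $\delta,L>0$, let $\varepsilon$ be any sufficiently small number and put $\psi=u^\varepsilon$. For large $B$, all but $\delta B^K$ of the indices with $|\mathbf x_j|<L$ satisfy
$$u_{X\setminus j}\le\psi+\delta\ \text{ on }\mathbb B_L,\qquad u_{X\setminus j}(\mathbf x_j)\ge\psi(\mathbf x_j)-\delta.$$

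Call an index *good* if $|\mathbf x_j|<L$ and these two inequalities hold. For good $j$, let $f_j\in V_{X\setminus j}$ be a unit vector maximizing $|f_j(\mathbf x_j)|$. Then
$$f_j(\mathbf x_i)=0\ \ (i\ne j),\qquad|f_j(\mathbf x_j)|\ge e^{B(\psi(\mathbf x_j)-\delta)},\qquad|f_j|\lesssim e^{B(\psi+\delta)}\ \text{ on }\mathbb B_L.\tag{6}$$
Since $u\le\psi$, (P1) also gives
$$|f|\lesssim\|f\|\,e^{B(\psi+\delta)}\ \text{ on }\mathbb B_L\qquad(f\in V_X).\tag{7}$$

In B.2–B.4 we fix a typical sequence and identify $u$ and $\nu$. In B.5 we pass to random samples.

### B.2 A Comparison Inequality

**Lemma 6.** *Let $v$ be locally bounded and psh, with $v\le h+C-c\log(1+|z|^2)$ for some $c>0$. Then*
$$\mathrm{MA}(v)(\{v>u\})\le\mu(\{v>u\})+\nu(\{v>0\}).$$

*Proof.* Fix $\delta,L,\psi$ as in (T3), and let $\varphi=v^\eta$. Put
$$O=\{\varphi>\psi+4\delta\}\cap\mathbb B_L,\qquad E=\{x\in\mathbb R^K:\varphi(x)\ge0\}.$$
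The set $E$ is compact. Take $\mathcal H$ and $W$ from Lemma 5.

For large $B$, the submean inequality on unit balls bounds every unit vector $f\in\mathcal H$ by $e^{C'B}e^{Bh}(1+|z|^2)^{-cB/2}$. Hence $f\in V_B$, by the Paley–Wiener theorem. This bound controls $f$ outside a fixed ball, and Lemma 4 gives $|f|\lesssim e^{B\varphi}$ on any fixed ball. Therefore $\|f1_{E^c}\|\lesssim1$.

Let $J$ be the set of good indices with $\varphi(\mathbf x_j)<\psi(\mathbf x_j)$. Let $W'$ consist of the members of $W$ that vanish at all $\mathbf x_j$ with $j\notin J$. For a unit vector $f\in W'$, put
$$r=\sum_{j\in J}\frac{f(\mathbf x_j)}{f_j(\mathbf x_j)}f_j,\qquad F=f-r\in V_X.$$
By (6), the coefficients of $r$ are $\lesssim e^{\delta B}$. So $\|r\|\lesssim e^{\delta B}$, and $|r|\lesssim e^{B(\psi+2\delta)}$ on $\mathbb B_L$.

At some point of $O$ we have $|f|\gtrsim e^{B(\psi+4\delta)}$, and hence the same bound holds for $|F|$. By (7),
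$$\|F\|\gtrsim e^{3\delta B},\qquad\text{while}\qquad\|F1_{E^c}\|\lesssim e^{\delta B}.$$
Thus the linear map $f\mapsto F$ is injective, and every function in its image has all but a fraction $o(1)$ of its energy in $E$. Summing over an orthonormal basis of the image gives
$$(1-o(1))\dim W'\le\rho B^K\int_Ek_X\,dx.$$
Counting the indices outside $J$ by (T1) and (T3), we obtain
$$\mathrm{MA}(\varphi)(O)\le\mu(\{\varphi\ge\psi\})+\mu(\{|x|\ge L\})+\delta+\nu(E).\tag{8}$$

Now let $\eta\downarrow0$. The sets $\{\varphi\ge\psi\}$ and $E$ decrease to $\{v\ge\psi\}$ and $\{v\ge0\}\cap\mathbb R^K$. For the left side of (8), consider
$$\delta^{-1}\big[\max(\varphi,\psi+4\delta)-\max(\varphi-\delta,\psi+4\delta)\big].$$
This function lies in $[0,1]$, vanishes where $\varphi\le\psi+4\delta$, and equals $1$ where $\varphi\ge\psi+5\delta$. Applying (P2) to its two terms gives
$$\mathrm{MA}(v)(\{v>\psi+5\delta\}\cap\mathbb B_L)\le\mu(\{v\ge u\})+\mu(\{|x|\ge L\})+\delta+\nu(\{v\ge0\}).$$
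Let $\varepsilon\downarrow0$, then $\delta\downarrow0$ and $L\to\infty$. Finally, apply the result to $v-t$ and let $t\downarrow0$. ∎

**Consequence.** Let $v$ be an $\alpha$-subsolution, and put $v_\tau=(1-\tau)v+\tau(w_\tau+g)$. Lemma 6 applies to $v_\tau$, and $v_\tau\le0$ on $\mathbb R^K$. By Lemma 3 and (P2),
$$\mathrm{MA}(v_\tau)\ge\mu+\tau^K\mathrm{MA}(g).$$
Since $\mu$ is finite, $\{v_\tau>u\}$ is Lebesgue null. Smoothing shows that $v_\tau\le u$ everywhere. Letting $\tau\to0$, we conclude that
$$v\le u\qquad\text{for every }\alpha\text{-subsolution }v.\tag{9}$$
In particular, $h/2+w_1$ is a subsolution. Thus $u$ is locally bounded, with
$$h/2-\gamma(1)\le u\le h.\tag{10}$$

### B.3 The Limit Is a Subsolution

**Lemma 7.** $\mu+\nu\le\mathrm{MA}(u)$.

*Proof.* Fix $\chi\in C_c^\infty(\mathbb B_L)$ with $0\le\chi\le1$, and $C_\chi>0$ such that $C_\chi|z|^2+\chi$ is psh. Fix $t_0,\delta\in(0,1)$. Take $\varepsilon$ small enough that (T3) applies and $\psi\le\delta$ on $\mathbb R^K$. For $0\le t\le t_0$, define
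$$\|f\|_t^2=\|f\|^2+\int_{\mathbb B_L}|f|^2e^{-2B(\psi-t\chi)}d\lambda.$$

Let $W_0$ be the orthogonal complement in $V_X$ of the functions vanishing to order $\lceil C_1B\rceil$ at $0$. If $C_1=C_1(L)$ is large, (5) shows that any orthonormal basis $(e_i)$ of $W_0$ satisfies
$$\sum_i|e_i|^2\ge\rho B^Kk_X-1\quad\text{on }\mathbb B_L.\tag{11}$$
Choose this basis to diagonalize the form $\int_{\mathbb R^K}|f|^2e^{2Bt_0\chi}dx$.

Let $J$ be the set of good indices with $\mathbf x_j\in\operatorname{supp}\chi$. List the $e_i$, followed by the $f_j$ with $j\in J$. By (6), the list is linearly independent. It has at most $CB^K$ members; in this proof $C$ does not depend on $\delta$, $\varepsilon$ or $t_0$. Let $\Gamma_t$ be its Gram determinant for $\|\cdot\|_t$.

*Upper bound.* By (6) and (7), each member has $\|\cdot\|_0\lesssim e^{\delta B}$. Hadamard's inequality gives $\log\Gamma_0\le C\delta B^{K+1}$ for large $B$. Differentiating the determinant gives
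$$\frac d{dt}\log\Gamma_t=2B\int\chi(z)\,\sup_{\|f\|_t=1}|f(z)|^2\,e^{-2B(\psi-t\chi)}d\lambda,$$
where $f$ ranges over the span of the list. Apply Lemma 4 with $\varphi_1=\psi+C_\chi t_0|z|^2$ and integrate in $t$:
$$\log\Gamma_{t_0}\le C\delta B^{K+1}+(2+o(1))\,t_0B^{K+1}\int\chi\,d\,\mathrm{MA}(\varphi_1).\tag{12}$$

*Lower bound.* Lemma 4 gives
$$|f(z)|^2\lesssim e^{2B(\psi-t_0\chi)(z)}\|f\|_{t_0}^2\qquad(z\in\operatorname{supp}\chi).\tag{13}$$
It follows that $\|f\|_{t_0}^2\gtrsim e^{-2\delta B}\int|f|^2e^{2Bt_0\chi}dx$. By Jensen's inequality,
$$\log\int|e_i|^2e^{2Bt_0\chi}dx\ge2Bt_0\int\chi|e_i|^2dx.$$
These two bounds control the Gram determinant of the $e_i$ from below.

Every function preceding $f_j$ in the list vanishes at $\mathbf x_j$. By (6) and (13), the squared $\|\cdot\|_{t_0}$-distance from $f_j$ to their span is $\gtrsim e^{2Bt_0\chi(\mathbf x_j)-2\delta B}$. Multiplying these factors gives
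$$\log\Gamma_{t_0}\ge2Bt_0\Big(\int\chi\sum_i|e_i|^2dx+\sum_{j\in J}\chi(\mathbf x_j)\Big)-C\delta B^{K+1}.$$

Combine this with (11), (12) and (T1)–(T3):
$$\int\chi\,d(\mu+\nu)\le\int\chi\,d\,\mathrm{MA}(u^\varepsilon+C_\chi t_0|z|^2)+C\delta/t_0.$$
Let $\varepsilon$, $\delta$ and $t_0$ decrease to zero in that order, using (P2). ∎

### B.4 Identification of the Limit

By Lemma 7, (9) and (10), $u$ is the greatest $\alpha$-subsolution. Thus $u=u_\alpha$.

By (10) and Lemma 3, the sets $O_M=\{u<g+M\}$ are bounded, and they exhaust $\mathbb C^K$. Apply Lemma 6 to $v=(1-t)u+t(g+M)$. Here $\{v>u\}=O_M$, and this set contains every real point where $v>0$. Hence
$$(1-t)^K\mathrm{MA}(u)(O_M)\le(\mu+\nu)(O_M).$$
Let $t\to0$. Together with Lemma 7, this proves $\mathrm{MA}(u)=\mu+\nu$, which is (3). In particular, $k=k_\alpha$ is the same for all typical sequences.

The learned region is open, and (P1) gives $k_X\to0$ uniformly on its compact subsets. So $k_\alpha$ vanishes there.

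### B.5 Passing to Random Samples

Metrize $\mathcal P$ by
$$d(v,w)=\sum_{L\ge1}2^{-L}c_L^{-1}\|v-w\|_{L^1(\mathbb B_L)},\qquad c_L=\sup_{v\in\mathcal P}\|v\|_{L^1(\mathbb B_L)}.$$
Let $X_n$ be the first $n$ points of an infinite i.i.d. sequence. The functions $u_{X_n}$ decrease with $n$, so the increments $d(u_{X_{n-1}},u_{X_n})$ with $n\le2\alpha B^K$ sum to at most $2$. Consequently there are integers $n_-\le N\le n_+$, within $\sqrt N$ of $N$, at which the expected increment is $O(N^{-1/2})$.

Take $n=n_-$ or $n=n_+$, and $X=X_n$. By exchangeability,
$$\mathbf E\,\frac1n\sum_jd(u_{X\setminus j},u_X)\to0.\tag{14}$$

For an integer $l\ge1$, let $\beta_l(X)$ be the fraction of indices satisfying
$$|\mathbf x_j|<l,\qquad u_{X\setminus j}(\mathbf x_j)<(u_{X\setminus j})^{\varepsilon_l}(\mathbf x_j)-1/l.$$
The point $\mathbf x_j$ is independent of $X\setminus j$ and has a bounded density. By Lemmas 1 and 2 and Markov's inequality, we can choose $\varepsilon_l$, independently of $B$, so that $\mathbf E\beta_l\le4^{-l}$. Then $\mathbf E\sum_l2^l\beta_l\le1$.

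Now take any sequence of events of probability at least $c>0$, with $B\to\infty$. By Markov's inequality and the law of large numbers, we can select one configuration from each event such that:

- (T1) holds;
- the average in (14) tends to zero;
- $\sum_l2^l\beta_l\le2/c$.

By compactness, (T2) holds along a subsequence.

To check (T3), choose $l\ge\max(L,2/\delta)$ so large that $n\beta_l\le\delta B^K/2$, and let $\varepsilon\le\varepsilon_l$. For all but $o(B^K)$ indices, $(u_{X\setminus j})^\varepsilon$ is within $\delta/2$ of $u^\varepsilon$ on $\mathbb B_L$. Property (T3) now follows from
$$u_{X\setminus j}\le(u_{X\setminus j})^\varepsilon\le(u_{X\setminus j})^{\varepsilon_l}.$$

Taking the events to be certain shows that typical sequences exist, so $u_\alpha$ and $k_\alpha$ exist. Next, consider the event that $(u_X,k_X)$ lies outside a fixed neighbourhood of $(u_\alpha,k_\alpha)$. If its probability did not tend to zero, the selection above would contradict B.4. Thus both functions converge in probability at the sample sizes $n_-$ and $n_+$.

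Both functions are monotone in the sample size, so they also converge at size $N$. Lemma 1 gives the convergence on $\mathbb R^K$. ∎

## C Proof of Corollary 1

For the uniform density on $[-U,U]$, we have $b(r)=(\alpha/U)\arcsin\min(1,U/r)$. Direct integration gives
$$\pi\alpha p(x)=b(0+)+\int_0^{|x|}\frac{|x|\,b'(r)}{\sqrt{x^2-r^2}}\,dr\quad\text{a.e.}\tag{15}$$
Every density in the corollary is a mixture of uniform ones. So $b$ is absolutely continuous and non-increasing, it tends to zero at infinity, and (15) still holds.

We superpose elementary solutions, in the manner of Buyarov and Rakhmanov (1999). Let $h_r(z)=|\operatorname{Im}\sqrt{z^2-r^2}|$. Then $|y|\le h_r\le|y|+r$, and
$$\mathrm{MA}(h_r)=\frac{|x|\,1_{\{|x|>r\}}}{\pi\sqrt{x^2-r^2}}\,dx.$$

First suppose $b(0+)\ge1$, so that $b(a)=1$. Put
$$\tilde u=|y|+\int_0^a(h_r-|y|)\,b'(r)\,dr.$$
By (15), $\Delta\tilde u/2\pi=(\alpha p+k/\pi)\,dx$, where $k$ vanishes on $(-a,a)$ and is given elsewhere by the formula in the corollary. So $\tilde u$ is a subsolution.

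The difference $u_\alpha-\tilde u$ is bounded above, is subharmonic off the two real slits $|x|\ge a$, and has upper limit at most zero on the slits. The maximum principle gives $u_\alpha=\tilde u$. Since $b(r)>1$ for $r<a$, this function is negative on $(-a,a)$.

If $b(0+)<1$, then $\alpha p<\rho$ everywhere, $a=0$ and $u_\alpha=h$. In this case the formula for $k_\alpha$ is read with $b(0)=1$, so that $|b'|\,dr$ includes the mass $1-b(0+)$ at zero. By (15) it then equals $1-\pi\alpha p$, as required. ∎

## D Proof of Theorem 3 (sharp threshold)

Fix $\phi\in V_1$ with $0<\phi\le1$ on $\mathbb R^K$. For example, convolve $\prod_k(\sin(\theta x_k)/\theta x_k)^2$ with a Gaussian density. Write $k_X^\pm$ for (2) with band $B\pm1$. Theorems 1 and 2 apply to $k_X^\pm$ with the same $\alpha$.

**(a)** If $f,\hat f\in\mathcal F_B$ agree on $X$, then $\phi(f-\hat f)$ lies in $V_{B+1}$, vanishes on $X$, and has norm at most $2\|\phi\|$. Hence
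$$|f-\hat f|^2\le\min\big(4,\ CB^Kk_X^+/\phi^2\big).\tag{16}$$
When $u_\alpha<0$ $p$-a.e., Theorem 1 and bounded convergence give $\mathbf E\,\mathcal W_N\to0$.

**(b)** Choose $\alpha'\in(\alpha,\alpha_c)$. The real set $Z=\{u_{\alpha'}=0\}$ has positive probability, and $u_{\alpha'}\le u_\alpha$ with equality on $Z$. By (P3), $\mathrm{MA}(u_\alpha)\ge\alpha'1_Zp\,dx$. So $\rho k_\alpha\ge(\alpha'-\alpha)p$ a.e. on $Z$. By Theorem 2, there is $c>0$ such that
$$\Theta:=\int\phi^2k_X^-\,p\,dx\ge c$$
with probability tending to one.

Let $G$ be the Gaussian process of Section 2.1 with band $B-1$, independent of $X$. Use $F=\phi G$ as a random target; it lies in $V_B$ almost surely. Given the data, $F$ is Gaussian in $L^2(p)$, and its covariance eigenvalues $\sigma_i$ sum to $\Theta$. The covariance of $G$ is an orthogonal projection on $L^2(\mathbb R^K)$ divided by $\rho(B-1)^K$, and conditioning decreases covariance. Hence $\sigma_i\le C_2B^{-K}$.

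For any learner and any $r,t>0$, the exponential Markov inequality gives
$$\mathbf P(R(\hat f)\le r\mid X)\le e^{tr}\prod_i(1+2t\sigma_i)^{-1/2}.\tag{17}$$
Take $t=MB^K$ and $r=1/M$. By concavity of the logarithm, the right side is at most
$$\exp\Big(B^K\Big[1-\frac\Theta{2C_2}\log(1+2C_2M)\Big]\Big).\tag{18}$$

It remains to make the target bounded. We follow the Gaussian measure argument of Gluskin (1989). By Bernstein's inequality, $\sup|F|$ is at most twice its supremum on a cubic lattice of spacing $c'/B$, for a small fixed $c'$. Šidák's inequality (1967) says that for centered jointly Gaussian variables, $\mathbf P(\text{all }|Y_i|\le a_i)\ge\prod_i\mathbf P(|Y_i|\le a_i)$. With $x$ running over the lattice, it gives
$$\mathbf P(F\in\mathcal F_B)\ge\prod_x\mathbf P\big(|F(x)|\le\tfrac12\big)\ge\exp\Big(-C\sum_x\phi(x)^2\Big)\ge e^{-C_3B^K}.$$

Choose $M$ so that (18) is at most $e^{-(C_3+1)B^K}$ when $\Theta\ge c$. Condition the prior on $F\in\mathcal F_B$, an event independent of $X$. Under this prior, every learner has risk above $1/M$ with probability tending to one. Thus $\liminf\mathcal R_N^*\ge1/M$.

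**(c)** The subspace $V_X$ has codimension at most $N$, so $\rho B^K\int(1-k_X)\le N$. Hence $\rho\int(1-k_\alpha)\le\alpha$, which gives the lower bound on $\alpha_c$. Applying (P3) to $u_\alpha$ and $h$ gives $\alpha p\le\rho$ a.e. on $\{u_\alpha=0\}$, which gives the upper bound.

Suppose $u_\alpha$ does not tend to $-\infty$ locally uniformly. By (P1) it then decreases to a psh function $u_\infty$. By Lemma 1, $u_\infty\ge-M$ on some bounded set $E$ of positive probability, for some $M$. By (P3),
$$\mathrm{MA}(\max(u_\alpha,-M))(E)\ge\alpha\int_Ep\to\infty.$$
This contradicts the weak convergence in (P2). ∎

## E Proof of Theorem 4 (equivalence)

We first note that, for psh $v$,
$$v\le c\ \text{ a.e. on }\Omega\quad\Longrightarrow\quad v\le c\ \text{ on }\Omega.\tag{19}$$
Indeed, by polar coordinates, each point of $\Omega$ is the endpoint of a segment on which $v\le c$ a.e. A subset of full length in a segment is not thin at the endpoint, by Wiener's criterion (Ransford, 1995, §5.4). Restricting $v$ to the complex line through the segment proves (19).

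**(a)** By (16), and since $\delta$ is arbitrary, it suffices to prove
$$\mathbf P\big(\max_\Omega u_X\ge m+4\delta\big)\le e^{-cB^K}.$$

Let $\alpha'=(1-\tau)\alpha$. By Lemma 3, $(1-\tau)u_{\alpha'}+\tau w_\tau$ is an $\alpha$-subsolution. Hence $u_{\alpha'}\le u_\alpha+\gamma(\tau)$ on $\mathbb R^K$. Fix $\tau$ small, and choose a compact neighbourhood $\Omega'\subset\mathbb C^K$ of $\Omega$ on which $u_{\alpha'}<m+\delta$. Put $N'=\lfloor\alpha'B^K\rfloor$.

Define a trace-class operator $T_X$ on $V_X$, and a number $\Psi(X)\ge0$, by
$$\langle T_Xf,f\rangle=e^{-2B(m+2\delta)}\int_{\Omega'}|f|^2d\lambda,\qquad\Psi(X)=\log\det(I+T_X).$$
Adding a point $x$ with $k_X(x)=0$ changes nothing. Otherwise Cramer's rule gives
$$\Psi(X)-\Psi(X\cup\{x\})=\log\frac{\sup_{f\in V_X}|f(x)|^2/\|f\|^2}{\sup_{f\in V_X}|f(x)|^2/\langle(I+T_X)f,f\rangle}.$$
This difference lies in $[0,CB]$, since $\|T_X\|\le e^{CB}$. For $x\in\Omega$, the submean inequality bounds the denominator by $Ce^{2B(m+2\delta)}$. So the difference is at least $\delta B$ whenever $x\in\Omega$ and $u_X(x)>m+3\delta$.

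By Theorem 1 and (P1), $\Psi(X_{N'})\le\operatorname{tr}T_{X_{N'}}\le1$ with probability tending to one. Replacing one sample changes $\Psi$ by at most $CB$. McDiarmid's bounded differences inequality therefore gives, for every $\eta>0$ and large $B$,
$$\mathbf P\big(\Psi(X_{N'})\ge\eta B^{K+1}\big)\le e^{-c(\eta)B^K}.\tag{20}$$

There is $c_0>0$ such that every $v\in\mathcal P$ with $\max_\Omega v\ge m+4\delta$ exceeds $m+3\delta$ on a set of $p$-probability at least $c_0$. Otherwise Lemmas 1 and 2 would give a limit of such functions that is at most $m+3\delta$ a.e. on $\Omega$. This contradicts (19) and (P1).

Call a step $n\in(N',N]$ a success if
$$\max_\Omega u_{X_{n-1}}<m+4\delta\qquad\text{or}\qquad u_{X_{n-1}}(\mathbf x_n)>m+3\delta.$$
Each step succeeds with conditional probability at least $c_0$. So there are at least $c_0(N-N')/2$ successes, except with probability $e^{-cB^K}$. If $\max_\Omega u_{X_N}\ge m+4\delta$, every success is of the second kind and lowers $\Psi$ by at least $\delta B$. This forces $\Psi(X_{N'})\ge c_0\delta B(N-N')/2$, and (20) completes the proof.

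**(b)** By (19), $\{u_\alpha>m-\delta/4\}$ has positive probability. By Theorem 1, $\Theta\ge e^{2B(m-\delta/2)}$ with probability tending to one.

Use the random target $B^{-K}F$, with $F$ as in Appendix D. It lies in $\mathcal F_B$ with probability tending to one, because $\sup|F|^2\le\rho B^K\|F\|^2$ and $\mathbf E\|F\|^2=\|\phi\|^2$. Its posterior covariance has trace $B^{-2K}\Theta$. Apply (17) to this target with $r=B^{-2K-1}\Theta$ and $t=1/r$:
$$\mathbf P(R(\hat f)\le r\mid X)\le e\,(1+2B)^{-1/2}.$$
Averaging over the prior yields a fixed target with the stated property.

**(c)** Part (b) gives the lower bound. Since $\mathcal W_N\le4$, part (a) gives $\mathbf E\,\mathcal W_N\le e^{2B(m+\delta)}+4e^{-cB^K}$. The last term is negligible when $K\ge2$.

**(d)** Choose $\alpha'\in(\alpha_c,\alpha)$, and suppose that $u_\alpha(x_0)=0$ for some $x_0\in\Omega$.

For a real unit vector $\omega$, the function $v(\zeta)=u_\alpha(x_0+\zeta\omega)$ is subharmonic and at most $C|\operatorname{Im}\zeta|$. Bound $v-C|\operatorname{Im}\zeta|$ by its Poisson integral in each half-plane, and average over $|\zeta|=r$. This gives
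$$0=v(0)\le Cr-c\int_{\mathbb R}\frac{r\,|v(t)|}{r^2+t^2}\,dt.$$
Divide by $r$, let $r\to0$, and integrate over $\omega$:
$$\int|u_\alpha(x)|\,|x-x_0|^{-K-1}dx<\infty.$$
Therefore $U_r(z)=u_\alpha(x_0+rz)/r$ tends to zero in $L^1_{\rm loc}(\mathbb R^K)$ as $r\to0$. Define $U_r'$ in the same way from $u_{\alpha'}$, and put $p_r(x)=p(x_0+rx)$. Then $U_r\le U_r'\le h$.

Let $\Omega_1\subset\Omega$ be a convex body containing $x_0$. Choose $0\le\chi\in C_c^\infty(\mathbb C^K)$, not identically zero on $\mathbb R^K$, whose support meets $\mathbb R^K$ inside $\Omega_1-x_0$. For $r\le1$, Theorem 2 gives $\mathrm{MA}(U_r)=\alpha p_r\,dx$ and $\mathrm{MA}(U_r')=\alpha'p_r\,dx$ on this support.

For $0<\varepsilon<1$, put
$$v_1=\max(U_r',-1),\qquad v_2=\max(U_r,v_1-\varepsilon),\qquad\xi=\chi\,(v_1+1).$$
Then $|v_2-v_1|\le\varepsilon$. The function $\xi$ is a difference of psh functions that are locally bounded uniformly in $r$. To see this, write $\chi$ as a difference of nonnegative psh functions and use $2ab=(a+b)^2-a^2-b^2$.

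The Chern–Levine–Nirenberg inequality bounds the local mass of mixed Monge–Ampère measures of bounded psh functions by the product of their supremum norms. Integration by parts, justified by smoothing and (P2), therefore gives
$$\int\xi\,d\,\mathrm{MA}(v_2)\le\int\xi\,d\,\mathrm{MA}(v_1)+C\varepsilon,$$
with $C$ independent of $r$ and $\varepsilon$. Applying (P3) on both sides yields
$$(1-\varepsilon)\,\alpha\int_{\{U_r\ge-\varepsilon\}}\chi p_r\,dx\le\alpha'\int\chi p_r\,dx+C\varepsilon.$$
The integrals $\int\chi p_r$ are bounded away from zero. Letting $r\to0$ and then $\varepsilon\to0$ gives $\alpha\le\alpha'$, a contradiction. ∎

## F Proof of Theorem 5 (label precision)

The variance $k_{X,s}$ is given by (2) with $V_X$ replaced by the whole of $V_B$, under the norm
$$\|f\|_X^2=\|f\|^2+\frac{e^{2sB}}{\rho B^K}\sum_j|f(\mathbf x_j)|^2.$$
The resulting functions $u_X$ dominate the noiseless ones, lie in $\mathcal P$, and decrease when samples are added. So B.5 applies, and it remains to identify the limit $u$ of a typical sequence.

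We have $\|f\|_X^2\le(1+|X|e^{2sB})\|f\|^2$, and $k_\emptyset\ge1$ on $\mathbb C^K$ by Jensen's inequality. Hence $u\ge-s$.

Take $f_j$ extremal for $\|\cdot\|_{X\setminus j}$. Then $\|f_j\|\le1$, and (6) holds with $|f_j(\mathbf x_i)|\lesssim e^{-sB}$ in place of vanishing. Inequality (7) holds for all $f\in V_B$, with $\|f\|_X$ in place of $\|f\|$.

*Maximality.* In the proof of Lemma 6, the corrected function now satisfies $|F(\mathbf x_i)|\lesssim e^{(\delta-s)B}$ at every sample. Thus
$$\|F\|_X^2-\|F1_E\|^2\lesssim e^{2\delta B},\qquad\|F\|_X\gtrsim e^{3\delta B},$$
and Lemma 6 follows as before.

Let $v\le h$ be locally bounded and psh, with $\mathrm{MA}(v)\ge\mu$ on $\{v>-s\}$. Put $v_\tau=(1-\tau)v+\tau(w_\tau+g-s)$. At a real point, $v_\tau>u\ge-s$ implies $v>-s$. Hence $\mathrm{MA}(v_\tau)\ge\mu+\tau^K\mathrm{MA}(g)$ on $\{v_\tau>u\}$. The argument for (9) gives $v\le u$.

*The measure inequality.* In the proof of Lemma 7, omit the $e_i$, and keep only those $j\in J$ with $\psi(\mathbf x_j)>-s+2\delta$. Consider the matrix
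$$M_{ij}=f_j(\mathbf x_i)\,e^{-B\psi(\mathbf x_i)},\qquad i,j\in J.$$
Its diagonal entries have modulus at least $e^{-\delta B}$, and its other entries are $\lesssim e^{-2\delta B}$. So its singular values are at least $e^{-\delta B}/2$.

By (13), the Gram matrix at $t_0$ dominates $B^{-C}M^*\operatorname{diag}(e^{2Bt_0\chi(\mathbf x_i)})M$. Therefore
$$\log\Gamma_{t_0}\ge2Bt_0\sum_{j\in J}\chi(\mathbf x_j)-C\delta B^{K+1}.$$
The upper bound (12) is unchanged. The set $\{\psi>-s+2\delta\}$ is open and contains $\{u>-s+2\delta\}$, so the same limits give $\mathrm{MA}(u)\ge1_{\{u>-s\}}\mu$. Thus $u=u_{\alpha,s}$.

Finally, $s_*\le\gamma(1)$ by (10). If $s>s_*$, then $u_{\alpha,s}\ge u_\alpha>-s$ on $\mathbb R^K$. So $u_{\alpha,s}$ is an $\alpha$-subsolution and equals $u_\alpha$. If $s<s_*$, the two differ because $u_{\alpha,s}\ge-s$. ∎
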